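# The Exact Price of Adaptivity in a Union of Chernoff Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett's inequality for a single sum survives unchanged when an adversary chooses the steps adaptively. We show that adaptivity does matter when she builds $m$ sums and we track the largest.

Suppose that the steps have mean zero, and that every difference of two sums has steps in $[-1,1]$ and total conditional variance between $w$ and $v$, where $v\ge1$. Give the adversary $r$ rounds of adaptivity. As $m\to\infty$, the largest expected maximum she can reach is, up to a factor $1-o(1)$, the value that Bennett's inequality and a union bound give for $m$ sums of variance
$$\frac v2+\Big(\frac12-2^{-r}\Big)(v-w).$$
In particular:

- with $w=0$ and unlimited adaptivity, the routine union bound has the optimal leading constant;
- with $w=0$ and $\ln m=o(v)$, adaptivity is worth exactly a factor of $\sqrt2$;
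- with $w=v$, adaptivity is worth nothing to leading order.

The same construction shows that the Sudakov–Fernique inequality fails for martingales, already for four sums and two Gaussian steps. We also find the smallest possible expected maximum to leading order. There, adaptivity does not help.

## 1 Introduction

A Chernoff bound is usually followed by a union bound. This paper asks how far that pair of steps can be improved when the random variables are chosen adaptively.

Kuszmaul [9, Section 5] studies a game in which an adversary, Alice, picks mean-zero steps in $[-1,1]$ one at a time. If her variances total at most $v$, her sum obeys a Bennett-type upper bound. If they total exactly $v$, it also obeys a matching lower bound for small deviations. Both results hold up to constant factors in the exponent, and at that precision Alice looks like a sequence of independent coins.

We let Alice build many sums, and we impose Kuszmaul's constraints on each difference of two of them. Once we keep track of leading constants, she no longer looks like independent coins. Her advantage depends on how often she may look at the outcomes, and on the gap between "at most $v$" and "exactly $v$". We determine both dependencies.

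**The game.** Fix $m\ge2$. Alice chooses a number of steps $n$. At step $i$ she selects a mean-zero distribution $\mathcal D_i$, supported on vectors in $[-1,1]^m$ whose coordinates differ pairwise by at most $1$. A vector $X_i=(X_i^1,\dots,X_i^m)$ is then drawn from $\mathcal D_i$. Write $\mathbb E_{i-1}$ for expectation given $X_1,\dots,X_{i-1}$, and set
$$X^a=\sum_iX_i^a,\qquad V(a,b)=\sum_i\mathbb E_{i-1}\big[(X_i^a-X_i^b)^2\big],\qquad M=\mathbb E\max_aX^a .$$

Alice **obeys the window** $[w,v]$ if $w\le V(a,b)\le v$ for all $a\ne b$, in every play of the game. The two settings of [9] correspond to $w=0$ and $w=v$.

She **plays in $r$ rounds** if the steps are divided into $r$ consecutive blocks, and each $\mathcal D_i$ depends only on outcomes from earlier blocks. One round means independent steps. We write $r=\infty$ for unrestricted adaptivity, with $2^{-\infty}=0$. Private randomness can be conditioned on, so we take her strategy to be deterministic.

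**How to read the bounds.** Bennett's exponent for a sum of variance $s$ is
$$I_s(x)=\int_0^x\ln(1+t/s)\,dt=(s+x)\ln(1+x/s)-x .$$
Let $B(s,L)$ be the positive solution of $I_s(x)=L$. This is the deviation whose Bennett bound is $e^{-L}$, so a union bound over $m$ sums leads to $B(s,\ln m)$. The function $B$ increases in both arguments and is homogeneous:
$$B(ts,tL)=t\,B(s,L).\tag{1}$$
In the small-deviation regime, $L/s\to0$, we have $B\sim\sqrt{2sL}$. In the large-deviation regime, $L/s\to\infty$, we have $B\sim L/\ln(L/s)$.

Since $M=\mathbb E\max_a(X^a-X^1)$, the routine argument gives $M\le B(v,\ln m)$. Our main theorem says what should replace $v$.

**Theorem 1 (The Price of Adaptivity).** *Let $v>0$, $0\le w\le v$ and $r\in\{1,2,\dots,\infty\}$, and put*
$$c=\frac v2+\Big(\frac12-2^{-r}\Big)(v-w).$$

*(a) Every $r$-round strategy that obeys $[w,v]$ has $M\le B(c,\ln m)$.*

*(b) For each $\varepsilon>0$ there is an $m_0$, depending only on $\varepsilon$, with the following property. If $m\ge m_0$ and $v\ge1$, then some $r$-round strategy that obeys $[w,v]$ has $M\ge(1-\varepsilon)B(c,\ln m)$.*

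Each extra round halves the distance from $c$ to its limit $v-w/2$. When $m\to\infty$ and $\ln m=o(v)$, the optimal value of $M/\sqrt{v\ln m}$ tends to the following.

| | $r=1$ | $r=2$ | $r=3$ | $r=\infty$ |
|---|---|---|---|---|
| $w=0$ | $1$ | $\sqrt{3/2}$ | $\sqrt{7/4}$ | $\sqrt2$ |
| $w=v$ | $1$ | $1$ | $1$ | $1$ |

In the large-deviation regime, all values of $r$ and $w$ give the same leading term.

Alice could instead try to keep the maximum small. Let $B^-(s,L)$ be the largest $x\in(0,s]$ with $I_s(-x)\le L$. This is the lower-tail counterpart of $B$, and it too is asymptotic to $\sqrt{2sL}$ when $L/s\to0$.

**Theorem 2 (Adaptivity Cannot Lower the Maximum).** *Let $w>0$. Every strategy that always has $V(a,b)\ge w$ for all $a\ne b$ satisfies*
$$M\ge\Big(1-\frac{3}{\sqrt{\ln m}}\Big)B^-(w/2,\ln m).$$
*For every $\varepsilon>0$, some one-round strategy with $V(a,b)=w$ for all $a\ne b$ has $M\le B^-(w/2,\ln m)+\varepsilon$.*

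**Paper outline.**

- **The smallest example (Section 2).** Four sums and two steps already show the effect.
- **The tournament (Section 3).** We extend the example to prove Theorem 1(b). One family of constraints governs the construction.
- **The upper bound (Section 4).** We show that every strategy satisfies an averaged form of those constraints, which proves Theorem 1(a).
- **The smallest maximum (Section 5).** We prove Theorem 2.

**Historical context and past work.** Bennett's inequality [3] was extended to martingales by Freedman [8]. The case $w=0$, $r=\infty$ of Theorem 1(a) is a standard consequence. For one round of Gaussian steps, both extremes follow from the Sudakov–Fernique inequality [7, 13].

Beyond that case, the comparisons we know lose a constant factor or need stronger hypotheses. Talagrand's majorizing measure theorem [14] compares any process with sub-Gaussian increments to a Gaussian one, up to a universal constant; see [15], and [17] for the explicit constant $2e$. Sequential chaining [4, 11] bounds maxima of martingales, again up to constants. High-dimensional martingale central limit theorems [1] require the total covariance to be nearly deterministic. We know of no earlier sharp bound in terms of rounds, and no earlier counterexample to Sudakov–Fernique for martingales.

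Several ingredients are borrowed.

- Following the current winner down a tree is the method behind the lower bound of Ben-David, Pál and Shalev-Shwartz [2]. Our tournament fits that method to pairwise variance budgets.
- Averaging over the conditional law of the eventual winner is familiar from the analysis of Thompson sampling [12].
- Section 5 uses linear multiplicative weights [5] as a discrete stochastic localization [6], together with Plotkin's counting argument. Related Bayesian methods give lower bounds for non-adaptive processes [10, 16]. For non-adaptive Rademacher sums, Theorem 2 is, up to constants, Talagrand's Sudakov minoration [14].

## 2 Four Sums: The Bare-Bones Example

The Sudakov–Fernique inequality says that, for centered Gaussian vectors $X$ and $G$,
$$\mathbb E(X^a-X^b)^2\le\mathbb E(G^a-G^b)^2\ \text{ for all }a,b\quad\Longrightarrow\quad\mathbb E\max_aX^a\le\mathbb E\max_aG^a .$$
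Its natural adaptive form would replace $\mathbb E(X^a-X^b)^2$ by $V(a,b)$. To test that form, we allow Gaussian steps in this section.

**Proposition 3.** *There is a strategy with $m=4$ and two conditionally Gaussian steps, and a centered Gaussian vector $G$, such that $V(a,b)\le\mathbb E(G^a-G^b)^2$ always holds and yet $M>\mathbb E\max_aG^a$.*

*Proof.* Let $g_1,g_2$ be independent standard Gaussians. In the first step, sums $1,2$ receive $\frac{\sqrt3}2g_1$ and sums $3,4$ receive $-\frac{\sqrt3}2g_1$. In the second step, the two members of the leading pair receive $g_2$ and $-g_2$, and the trailing pair receives $0$.

The value of $V$ is $4$ within the leading pair, $0$ within the trailing pair, and $3+1=4$ across the pairs. Also
$$M=\tfrac{\sqrt3}{2}\,\mathbb E|g_1|+\mathbb E|g_2|=\Big(1+\tfrac{\sqrt3}2\Big)\sqrt{2/\pi}>1.48 .$$

Let $G$ have four independent $N(0,2)$ coordinates, so that $\mathbb E(G^a-G^b)^2=4$ for $a\ne b$. The expected maximum of four independent standard Gaussians is $6\pi^{-3/2}\arctan\sqrt2<1.03$. Hence $\mathbb E\max_aG^a<1.46$. ∎

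A non-adaptive Alice does not know which pair will lead. If she splits both pairs, the difference between a leader and a trailer pays for two splits. An adaptive Alice pays for only one. The next section repeats this saving in every round.

## 3 The Lower Bound: A Tournament

We need one basic fact about independent variables, which is proved in Appendix A. Let $\mu(s,N)\ge0$ be the expected maximum of $N$ independent copies of $\mathrm{Poisson}(s)-s$.

**Lemma 4.** *For all $\varepsilon,s_0>0$ there is an $L_0$ such that $\mu(s,\lfloor e^L\rfloor)\ge(1-\varepsilon)B(s,L)$ whenever $s\ge s_0$ and $L\ge L_0$.*

A **walk of variance $s$** will mean $\ell$ independent steps distributed as $\mathrm{Bernoulli}(q)-q$, where $q\le1/2$ solves $\ell q(1-q)=s$. As $\ell\to\infty$, its total converges in distribution to $\mathrm{Poisson}(s)-s$, and its second moment stays equal to $s$. So the expected maximum of $N$ independent walks converges to $\mu(s,N)$.

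*Proof of Theorem 1(b).* First fix a finite $r$. Define
$$s_j=2^{\,j-r-1}(v-w)\quad(1\le j\le r),\qquad s_{r+1}=w/2 .$$
These numbers sum to $c$, and they satisfy
$$2s_j+\sum_{l=j+1}^{r}s_l=v-w\qquad(1\le j\le r).\tag{2}$$
Put $L_j=(s_j/c)\ln m$ and $N_j=\lfloor e^{L_j}\rfloor$. Then $N_1\cdots N_{r+1}\le m$.

*The strategy.* Declare $N_1\cdots N_{r+1}$ of the sums **active**. For $j=1,\dots,r$, phase $j$ runs as follows.

1. Divide the active sums into $N_j$ groups of equal size.
2. Give each group its own independent walk of variance $s_j$, shared by all of its members. Inactive sums receive $0$.
3. Keep active only the group whose walk has the largest total, breaking ties by a fixed rule.

In phase $r+1$, all $m$ sums receive independent walks of variance $w/2$. This phase does not depend on any outcome, so it can be part of round $r$. The strategy therefore uses $r$ rounds. The coordinates of each step lie in $\{-q,0,1-q\}$, so they differ by at most $1$.

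*The window.* Fix $a\ne b$. The last phase contributes exactly $w$ to $V(a,b)$, so we must show that the others contribute at most $v-w$.

Suppose $a$ and $b$ lie in different active groups in phase $j$. They shared a group in every earlier phase, so those phases contribute $0$. Phase $j$ contributes $2s_j$. Afterwards at most one of them is active, so phase $l$ contributes at most $s_l$. By (2), the total is at most $v-w$.

If $a$ and $b$ never lie in different active groups, each phase $l\le r$ contributes at most $s_l$. The total is again at most $v-w$.

*The maximum.* After phase $r$ there are $N_{r+1}$ active sums. The best of them has received, in each phase $j$, the largest of $N_j$ independent walks. So, for large $\ell$, the value $M$ is at least $\sum_j\mu(s_j,N_j)$ minus an arbitrarily small amount.

Fix $\eta\in(0,1)$, and call phase $j$ **substantial** if $s_j\ge\eta c/(r+1)$. Since $c\ge v/2\ge1/2$, Lemma 4 applies to every substantial phase once $m$ is large in terms of $\eta$ and $r$. With (1), it gives
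$$\mu(s_j,N_j)\ge(1-\eta)B(s_j,L_j)=(1-\eta)\,\frac{s_j}{c}\,B(c,\ln m).$$
The substantial phases have $\sum s_j\ge(1-\eta)c$. Hence $M\ge(1-\eta)^3B(c,\ln m)$ for large $\ell$.

It remains to remove the dependence of $m_0$ on $r$. Choose $r_0$ with $2^{1-r_0}\le\eta$. If $r>r_0$, including $r=\infty$, use the $r_0$-round strategy. This lowers $c$ by at most $2^{-r_0}v\le\eta c$. By (1) and monotonicity, the value of $B(c,\ln m)$ drops by at most a factor $1-\eta$. Taking $\eta$ small in terms of $\varepsilon$ finishes the proof. ∎

With Gaussian steps, the tournament amplifies Proposition 3.

**Corollary 5.** *Let $G^1,\dots,G^m$ be independent $N(0,v/2)$ variables. There are strategies with conditionally Gaussian steps that always have $V(a,b)\le\mathbb E(G^a-G^b)^2$ and satisfy $M\ge(\sqrt2-o(1))\,\mathbb E\max_aG^a$ as $m\to\infty$.*

*Proof.* Take $w=0$, and replace each walk by a single $N(0,s_j)$ step. The calculation of $V$ is unchanged. For fixed $r$, phase $j\le r$ gains $(1-o(1))\sqrt{2s_jL_j}$ in expectation, and these gains sum to $(1-o(1))\sqrt{2c\ln m}$. On the other hand, $\mathbb E\max_aG^a\le\sqrt{v\ln m}$. Let $r$ grow slowly with $m$, so that $c\to v$. ∎

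So any martingale form of Sudakov–Fernique must lose a factor of at least $\sqrt2$. Whether $\sqrt2$ suffices for every Gaussian vector $G$ is left open.

## 4 The Upper Bound

Equation (2) comes from comparing the eventual winner with a sum that was still a contender in round $j$ and then lost. A general strategy has no groups and no eliminations. We will obtain a suitable contender by replaying round $j$ with fresh randomness.

An unrestricted strategy with $n$ steps is an $n$-round strategy, and $B(c,\ln m)$ is nondecreasing in $r$. So we may assume that $r$ is finite.

### 4.1 Preliminaries

Let $A$ be the smallest index attaining $\max_aX^a$. Let $\mathcal F_j$ be the history after $j$ rounds, and put
$$p_j(a)=\Pr[A=a\mid\mathcal F_j].$$
Let $V_j(a,b)$ be the contribution of round $j$ to $V(a,b)$, and write $V_{\le j}=V_1+\dots+V_j$. The definition of a round is used through one fact: *$V_j$ is $\mathcal F_{j-1}$-measurable.*

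We extend each matrix $W$ to probability vectors by $W(p,q)=\sum_{a,b}p(a)q(b)W(a,b)$, and we identify an index with its point mass. For independent real variables $U$ and $U'$, we have $\mathbb E(U-U')^2\ge\operatorname{Var}U+\operatorname{Var}U'$. Apply this to two coordinates of a step, with indices drawn from $p$ and $q$. Integrating over the steps of round $j$ gives
$$V_j(p,q)\ge\tfrac12V_j(p,p)+\tfrac12V_j(q,q)\qquad\text{for all }p,q.\tag{3}$$

The analogue of the tournament's $s_j$ is
$$\sigma_j=\tfrac12\,\mathbb E\,V_j(p_{j-1},p_{j-1}).$$
The next lemma shows that these numbers can serve as the variance in a union bound.

**Lemma 6.** *If $\sum_j\sigma_j\le c$, then $M\le B(c,\ln m)$.*

*Proof.* For a step $i$ in round $j$, put
$$Z_i=\sum_bp_{j-1}(b)X_i^b,\qquad Y_i^a=X_i^a-Z_i .$$
Then $Y_i^a\le1$ and $\mathbb E_{i-1}Y_i^a=0$. Let $Y^a=\sum_iY_i^a$. Since each $Z_i$ has mean zero, $M=\mathbb E\,Y^A$.

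Let $C_j(a)$ be the sum of $\mathbb E_{i-1}(Y_i^a)^2$ over round $j$, and let $C(a)=\sum_jC_j(a)$. As $C_j$ is $\mathcal F_{j-1}$-measurable,
$$\mathbb E\,C_j(A)=\mathbb E\sum_ap_{j-1}(a)C_j(a)=\sigma_j .$$
The last equality holds because a variance is half the mean squared difference of two independent copies. Thus $\mathbb E\,C(A)\le c$.

Fix $\lambda>0$ and let $\psi=e^\lambda-1-\lambda$. For $y\le1$ we have $e^{\lambda y}\le1+\lambda y+\psi y^2$. Applying this one step at a time, as in [8], gives $\mathbb E\exp(\lambda Y^a-\psi C(a))\le1$ for each $a$. By Jensen's inequality,
$$\lambda M-\psi c\le\mathbb E\big[\lambda Y^A-\psi C(A)\big]\le\ln\mathbb E\sum_ae^{\lambda Y^a-\psi C(a)}\le\ln m .$$

Take $x=B(c,\ln m)$ and $\lambda=\ln(1+x/c)$. Then $\ln m=(c+x)\lambda-x$ and $\psi c=x-c\lambda$. Hence $\lambda M\le\lambda x$. ∎

### 4.2 Replaying a Round

Two more sequences are needed:
$$\kappa_j=\mathbb E\sum_ap_j(a)^2,\qquad D_j=\tfrac12\,\mathbb E\,V_{\le j}(p_j,p_j).$$
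Draw two contenders independently from $p_j$. Then $\kappa_j$ is the probability that they coincide, and $D_j$ measures how much variance has already been spent on their difference. We have $D_0=0$. Since $p_r$ is a point mass, we also have $D_r=0$ and $\kappa_r=1$.

**Lemma 7 (Replay Inequality).** *For each $1\le j\le r$,*
$$2\sigma_j+\sum_{l>j}\sigma_l+2D_{j-1}-D_j\ \le\ v(1-\kappa_{j-1})-\frac w2(1-\kappa_j).\tag{4}$$

*Proof.* Starting from the history $\mathcal F_{j-1}$, draw a second, independent outcome of round $j$. Let $q$ be the value that $p_j$ would take for this outcome. Given $\mathcal F_{j-1}$, the vector $q$ is independent of the real game and has the same law as $p_j$. In particular, $\mathbb E[q\mid\mathcal F_{j-1}]=p_{j-1}$.

We estimate $\mathbb E\,V(A,q)$ from both sides. Throughout, $V$ and $A$ refer to the real game.

Since $V(a,a)=0$ and $V(a,b)\le v$,
$$\mathbb E\,V(A,q)\le v\,\mathbb E[1-q(A)]=v(1-\kappa_{j-1}).\tag{5}$$

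For the other side, begin with the first $j$ rounds. The matrix $V_{\le j}$ is $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the point mass at $A$ and the vector $q$ are independent, and both have mean $p_{j-1}$. Therefore
$$\mathbb E\,V_{\le j}(A,q)=\mathbb E\,V_{\le j}(p_{j-1},p_{j-1})=2D_{j-1}+2\sigma_j.\tag{6}$$

Now take $l>j$. Given $\mathcal F_{l-1}$ and $q$, the matrix $V_l$ is known and $A$ has law $p_{l-1}$. By (3),
$$\mathbb E\,V_l(A,q)=\mathbb E\,V_l(p_{l-1},q)\ge\sigma_l+\tfrac12\,\mathbb E\,V_l(q,q).\tag{7}$$

Finally, we use the lower end of the window. Even the sums favored by the replay must be separated from one another in the real game, so
$$V(q,q)\ge w\Big(1-\sum_aq(a)^2\Big).$$
The pair $(V_{\le j},q)$ has the same law as $(V_{\le j},p_j)$. It follows that
$$\sum_{l>j}\mathbb E\,V_l(q,q)=\mathbb E\,V(q,q)-\mathbb E\,V_{\le j}(q,q)\ge w(1-\kappa_j)-2D_j.\tag{8}$$

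Add (6) to the inequalities (7), substitute (8), and compare the result with (5). This gives (4). ∎

### 4.3 Putting the Pieces Together

*Proof of Theorem 1(a).* Multiply (4) by $2^{-j}$ and sum over $j=1,\dots,r$. The coefficient of $\sigma_l$ is
$$2^{1-l}+\sum_{j<l}2^{-j}=1 .$$
The terms involving $D$ telescope to $D_0-2^{-r}D_r=0$. Using $\kappa_r=1$ on the right-hand side, we obtain
$$\sum_l\sigma_l\ \le\ \frac v2(1-\kappa_0)+\sum_{j=1}^{r-1}2^{-j-1}(v-w)(1-\kappa_j)\ \le\ \frac v2+\Big(\frac12-2^{-r}\Big)(v-w)=c .$$
Lemma 6 now applies. ∎

## 5 The Smallest Maximum

To prove Theorem 2, we maintain weights that favor the sums that have done well. The weighted average of the final sums is large unless the weights concentrate on sums that have stayed close to the running average. The constraint $V\ge w$ allows only a few such sums, and they cannot collect much weight.

Put $s=w/2$, $L=\ln m$ and $\beta=B^-(s,L)/s\in(0,1]$. Let
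$$H=\int_0^\beta-\ln(1-t)\,dt .$$
By definition, $sH=I_s(-\beta s)\le L$, with equality if $\beta<1$.

Start from $\pi_0(a)=1/m$, and define
$$Y_i^a=X_i^a-\sum_b\pi_{i-1}(b)X_i^b,\qquad\pi_i(a)=\pi_{i-1}(a)(1+\beta Y_i^a).$$
Since $|Y_i^a|\le1$ and $\sum_a\pi_{i-1}(a)Y_i^a=0$, each $\pi_i$ is a probability vector. Each coordinate $\pi_i(a)$ is a martingale. In this section, let $C(a)=\sum_i\mathbb E_{i-1}(Y_i^a)^2$.

**Lemma 8.** *We have $M\ge\beta\,\mathbb E\sum_a\pi_n(a)C(a)$.*

*Proof.* For each $i$,
$$\mathbb E\sum_a\pi_n(a)X_i^a=\mathbb E\sum_a\pi_i(a)X_i^a=\beta\,\mathbb E\sum_a\pi_{i-1}(a)Y_i^aX_i^a=\beta\,\mathbb E\sum_a\pi_{i-1}(a)(Y_i^a)^2 .$$
By the martingale property, the last expression equals $\beta\,\mathbb E\sum_a\pi_n(a)\,\mathbb E_{i-1}(Y_i^a)^2$. Sum over $i$, and use $\max_aX^a\ge\sum_a\pi_n(a)X^a$. ∎

**Lemma 9.** *For $0<\delta\le1$, let $S_\delta=\{a:C(a)\le(1-\delta)s\}$. Then*
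$$\mathbb E\sum_{a\in S_\delta}\pi_n(a)\le1.21\,e^{-L\delta^2/6}.$$

*Proof.* We first bound $k=|S_\delta|$. Any $k$ real numbers satisfy $\sum_{a<b}(y_a-y_b)^2\le k\sum_ay_a^2$. Since $Y_i^a-Y_i^b=X_i^a-X_i^b$, it follows that
$$\binom k2\,2s\le\sum_{a<b\in S_\delta}V(a,b)\le k\sum_{a\in S_\delta}C(a)\le k^2(1-\delta)s .$$
Hence $k\le1/\delta$.

Next, let $\theta=\delta/2$ and $f(y)=(1+\beta y)^{1+\theta}$. The function $f''$ is nonincreasing, and therefore so is $(f(y)-1-f'(0)y)/y^2$. For $y\ge-1$ this gives $f(y)\le1+f'(0)y+Ky^2$, where
$$K=f(-1)-1+f'(0)=(1+\theta)\int_0^\beta\big(1-(1-t)^\theta\big)\,dt\le\theta(1+\theta)H .$$
Applying this one step at a time yields
$$\mathbb E\big[\pi_n(a)^{1+\theta}e^{-KC(a)}\big]\le m^{-1-\theta}.$$
Since $sH\le L$ and $(1+\theta)(1-\delta)\le1-\delta/2$,
$$\mathbb E\sum_{a\in S_\delta}\pi_n(a)^{1+\theta}\le m^{-\theta}e^{K(1-\delta)s}\le e^{-\theta L\delta/2}.$$

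Hölder's inequality and $|S_\delta|\le1/\delta$ now give
$$\mathbb E\sum_{a\in S_\delta}\pi_n(a)\le\big(\delta^{-1}e^{-L\delta/2}\big)^{\theta/(1+\theta)}.$$
The exponent $\theta/(1+\theta)$ lies in $[\delta/3,\delta/2]$, and $\delta^{-\delta/2}\le e^{1/(2e)}<1.21$. The lemma follows. ∎

*Proof of Theorem 2.* For every $a$ we have $C(a)\ge s\big(1-\int_0^1\mathbf 1[a\in S_\delta]\,d\delta\big)$. By Lemmas 8 and 9,
$$M\ge\beta s\Big(1-1.21\int_0^\infty e^{-L\delta^2/6}\,d\delta\Big)\ge\beta s\Big(1-\frac3{\sqrt L}\Big).$$

For the second claim, give each sum the negative of an independent walk of variance $s$. Then $V(a,b)=w$ for $a\ne b$. As $\ell\to\infty$, the value $M$ tends to $M_0=\mathbb E\max_a(s-P_a)$, where the $P_a$ are independent $\mathrm{Poisson}(s)$ variables.

If $\beta=1$, then $M_0\le s=\beta s$. Otherwise put $\lambda=-\ln(1-\beta)$, so that $L=s\big(\beta-(1-\beta)\lambda\big)$. By Jensen's inequality,
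$$\lambda M_0\le\ln\sum_a\mathbb E\,e^{\lambda(s-P_a)}=L+s(\lambda-\beta)=\lambda\beta s .$$
In both cases $M_0\le B^-(s,L)$. ∎

## Appendix A: Proof of Lemma 4

This is the usual change-of-measure argument. We include it to check uniformity in $s$. All asymptotics are as $L\to\infty$, uniformly over $s\ge s_0$.

Assume $\varepsilon<1$, and put
$$x=B(s,L),\qquad y=(1-\varepsilon/2)x,\qquad\lambda=\ln(1+y/s),\qquad\Delta=\sqrt{2(s+y)} .$$
We record three estimates.

- From $\ln(1+t/s)\le t/s$ we get $x^2\ge2sL\ge2s_0L$. Hence $\sqrt s\le\Delta=o(x)$.
- Concavity of the logarithm gives $L=I_s(x)\ge\frac x2\ln(1+x/s)\ge\lambda x/2$. Hence $\lambda\Delta=o(L)$.
- Convexity of $I_s$ gives $I_s(y)\le(1-\varepsilon/2)L$.

Let $P\sim\mathrm{Poisson}(s)$ and $P'\sim\mathrm{Poisson}(s+y)$. For every integer $k\ge0$,
$$\Pr[P=k]=e^{y-\lambda k}\Pr[P'=k].$$
By Chebyshev's inequality, $|P'-s-y|\le\Delta$ with probability at least $1/2$. Summing over these values of $k$,
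$$\Pr[P-s\ge y-\Delta]\ge\tfrac12e^{-I_s(y)-\lambda\Delta}\ge e^{-(1-\varepsilon/2+o(1))L}.$$

The maximum of $\lfloor e^L\rfloor$ independent copies of $P-s$ is therefore at least $y-\Delta$ with probability $1-o(1)$. Its negative part is at most the absolute value of the first copy, whose mean is at most $\sqrt s$. Thus
$$\mu(s,\lfloor e^L\rfloor)\ge(1-o(1))(y-\Delta)-\sqrt s=(1-\varepsilon/2-o(1))\,x,$$
which is at least $(1-\varepsilon)x$ for large $L$. ∎
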